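# Consistency of logicDT in high dimensions: interactions of order $k$ in $p^{k+o(1)}$ annealing steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The procedure logicDT fits a decision tree to Boolean conjunctions that are selected by simulated annealing. Its known consistency theorem concerns a fixed number $p$ of predictors and an infinitely long search. We prove consistency for a search of finite length, with $p$ allowed to grow as long as $\log p=o(n)$. If the regression function is an unknown monotone Lipschitz transform of a combination of conjunctions of order at most $k$ with bounded coefficient sum, then $p^{k+o(1)}$ iterations suffice, whatever the dependence between the predictors. For independent predictors, the same number suffices for every sparse regression function of leap at most $k$, where $k\ge2$, even if it contains interactions of much higher order. Both results follow from a finite-sample risk bound, which also gives an oracle inequality with leading constant one. A lower bound shows that the exponent $k$ is sharp for this search in the tuning range considered.

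**Keywords** Decision trees · Simulated annealing · Interactions · High-dimensional consistency · Oracle inequality

## 1 Introduction

In genetic epidemiology, binary predictors are often more numerous than the subjects, correlated with each other, and influential only in combination. For detecting such combinations, Lau et al. (2024) introduced logic decision trees (logicDT). The procedure searches over sets of Boolean conjunctions by simulated annealing and scores each set by the training error of a tree grown on it.

Their Theorem 1 states that logicDT is strongly consistent if the outcome is bounded. In that theorem, $p$ is fixed. Moreover, the annealing limit is taken before the sample size $n$ grows, so that the estimator is an exact empirical risk minimizer. The theorem therefore gives neither a convergence rate nor a sufficient number of iterations.

In this article, we bound the risk of the model returned after finitely many iterations. The bound yields strong consistency for $\log p=o(n)$. The exponent of $p$ in the number of iterations depends on the order of the interactions, and not on how many predictors are relevant. No penalty, restart or additional type of move is needed.

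The proof uses a feature specific to conjunctions. A long conjunction with random negations is false for almost all observations, under every distribution of the predictors. If the budget of variables is large compared with the number of terms, most states therefore contain many terms that hardly affect the score. We show that the search retains such terms until it has found a good model, and that they allow it to leave poor models.

Earlier work is reviewed in Sect. 2. The procedure and the results are stated in Sect. 3, and Sects. 4 and 5 discuss their scope. All proofs are given in the appendices.

## 2 Background and related work

We first summarize the closest guarantees for trees and for stochastic model search.

### 2.1 Greedy and optimal decision trees

For exact empirical risk minimizers over trees, Xu et al. (2026) prove oracle inequalities under arbitrary predictor distributions. These results presuppose a solution of the optimization problem.

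For CART, Klusowski and Tian (2024) prove an oracle inequality with rate $1/\log n$ relative to additive functions, again under arbitrary dependence. Faster rates are known under conditions on the gain of single splits (Syrgkanis & Zampetakis, 2020; Chi et al., 2022). Some of these results extend to interactions, but none can cover all interactions of order two. For uniform binary predictors, Tan et al. (2024a) show that greedy trees need $\exp(\Omega(p))$ observations unless the sparse regression function has the merged-staircase property.

This property is the case of leap one in the terminology of Abbe et al. (2023). Joshi et al. (2024) show that, for product distributions, $\Theta(p^k)$ correlational statistical queries of constant tolerance are necessary and sufficient for recovering the support of a function of leap $k$. Their upper bound uses an algorithm constructed for that purpose.

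### 2.2 Stochastic search

The classical theory of simulated annealing concerns convergence to a global optimum (Hajek, 1988; Holley & Stroock, 1988). Polynomial mixing times are known for Bayesian variable selection under eigenvalue and signal conditions (Yang et al., 2016) and for one-dimensional dyadic trees (Kim & Ročková, 2023). Tan et al. (2024b) bound hitting and mixing times for tree ensembles in fixed dimension. We know of no earlier risk bound for a finite run of logicDT or logic regression with growing $p$.

Several ideas in our proofs come from this literature. That a chain can leave locally improvable states without mixing underlies the work of Zhang et al. (2017) and Liu et al. (2024). We bound Dirichlet forms by random paths (Diaconis & Stroock, 1991; Sinclair, 1992), and we follow an $L^2$ norm along the cooling schedule, as Holley and Stroock (1988) do. The comparison with a data-independent distribution in Lemma 4 is a PAC-Bayesian argument (McAllester, 1999). Lemma 6(a) adapts the gain inequality for greedy approximation (Barron et al., 2008; Klusowski & Tian, 2024) and the treatment of monotone links by Kalai and Sastry (2009). The main new steps are Lemmas 2, 3 and 5.

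## 3 Logic decision trees with a finite search

### 3.1 Preliminaries

Let $\boldsymbol X\in\{0,1\}^p$ and $Y\in[0,1]$. Any bounded outcome can be rescaled to this range. We write $\mu(\boldsymbol X)=\mathbb E[Y\mid\boldsymbol X]$ and $\|f\|^2=\mathbb E f(\boldsymbol X)^2$. The training data $\mathcal D_n$ consist of $n$ independent copies $(\boldsymbol x_i,y_i)$ of $(\boldsymbol X,Y)$.

A *literal* is a variable $X_j$ or its negation. A *term* is a nonempty set of literals of distinct variables, identified with their conjunction. A *state* is a set of at most $m$ distinct terms with at most $v$ literals in total. Thus, $m$ and $v$ are the hyperparameters `max_conj` and `max_vars`. The set of states is denoted by $\mathcal S$, and $\operatorname{var}(s)$ is the index set of the variables occurring in $s$.

For any set $s$ of terms, let $\mathcal F_s$ be the class of $[0,1]$-valued functions of the values of these terms. The score and the approximation error of $s$ are

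$$H(s)=\min_{f\in\mathcal F_s}\frac1n\sum_{i=1}^n(y_i-f(\boldsymbol x_i))^2,\qquad R(s)=\min_{f\in\mathcal F_s}\|\mu-f\|^2 .$$

Both lie in $[0,1/4]$. As in the consistency proof of Lau et al. (2024), trees are fully grown and no minimum node or conjunction size is imposed. The tree fitted to $s$ then belongs to $\mathcal F_s$ and has training error $H(s)$.

### 3.2 The search

Two states are *neighbors* if one results from the other by one of the following moves:

- replacing a literal by another literal,
- adding a literal to a term or deleting one from it,
- adding or deleting a term that has one literal.

The search starts from a uniformly random state $s_0$. In iteration $q=1,\dots,M$, it proposes a uniformly random neighbor $s'$ of $s_{q-1}$. It sets $s_q=s'$ with probability

$$\min\{1,\exp(\beta_q[H(s_{q-1})-H(s')])\}$$

and $s_q=s_{q-1}$ otherwise. The inverse temperatures $0=\beta_0\le\beta_1\le\dots\le\beta_M$ are deterministic. The output $T_n$ is the tree of a visited state with the smallest score. A random initial state and the retention of the best visited state are both provided for by Lau et al. (2024, Sect. 3.3 and Appendix 1).

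### 3.3 Interaction models

Let $|g|_k$ be the infimum of $\sum_C|\alpha_C|$ over all representations $g=\alpha_0+\sum_C\alpha_CC$ by terms $C$ with at most $k$ literals. We consider two models.

**Model I (arbitrary dependence).** It holds that $\mu=\phi\circ g$, where $|g|_k\le K$ and $\phi$ is nondecreasing and 1-Lipschitz. The distribution of $\boldsymbol X$ is arbitrary.

This includes linear and logistic models with interactions of order $k$. The link is unknown, marginal effects may vanish, and all $p$ predictors may be relevant.

**Model II (leap at most $k$).** Here, $2\le k\le d$. The function $\mu$ depends only on $\boldsymbol X_S$, where $|S|\le d$ and $\boldsymbol X_S$ is independent of the remaining predictors. Put $\rho(W)=\|\mu-\mathbb E[\mu\mid\boldsymbol X_W]\|^2$. There is $\kappa>0$ such that every $W\subseteq S$ with $\rho(W)>0$ has an extension $W\subseteq W'\subseteq S$ with

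$$|W'\setminus W|\le k,\qquad \rho(W')\le\rho(W)-\kappa .$$

For independent predictors, such a $\kappa$ exists exactly if $\mu$ has leap at most $k$. For example, let $\boldsymbol X$ be uniform and $Z_j=2X_j-1$. Then

$$\mu=\tfrac12+\tfrac1{2d}\,(Z_1Z_2+Z_1Z_2Z_3+\dots+Z_1\cdots Z_d)\tag{1}$$

satisfies Model II with $k=2$.

### 3.4 Consistency of logicDT

In the following theorem, the distribution of $(\boldsymbol X,Y)$ may change with $n$. The tuning depends only on $n$, $p$ and $k$. The results of this and the next subsection are proven in Appendix 2.

**Theorem 1 (Consistency after $p^{k+o(1)}$ iterations)** *Fix $k\ge1$, and let $p=p_n$ satisfy $\log p=o(n)$ and $\log\log n=o(\log p)$. Suppose that Model I or Model II holds with constants that do not depend on $n$. Choose*

$$m=\Big\lfloor\log\frac n{\log p}\Big\rfloor,\qquad \lambda=\Big\lceil\frac{\log p}{\sqrt m}+\sqrt{\log p\,\log\log n}\Big\rceil,\qquad v=m\lambda,$$

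$$\bar N=\big\lceil p^ke^{\sqrt{\lambda\log p}}\big\rceil,\qquad \beta_q=q/\bar N,\qquad M=v\bar N .$$

*Then $M=p^{k+o(1)}$ and*

$$\|\mu-T_n\|^2\xrightarrow[n\to\infty]{\text{a.s.}}0 .$$

For the function (1), greedy trees need exponentially many observations in $p$, and an exhaustive search examines of order $p^d$ supports. Theorem 1 requires only $n/\log p\to\infty$ and $p^{2+o(1)}$ iterations.

**Remark 1** The lower bound on $p$ can always be met by appending constant predictors. For a fixed number $p_0$ of predictors, every $\mu$ satisfies Model I with $k=p_0$. Padding to $p=\lceil\exp((\log\log n)^2)\rceil$ thus gives the conclusion of Lau et al. (2024, Theorem 1) after $n^{o(1)}$ iterations.

**Remark 2** For binary outcomes, the excess misclassification rate of $\mathbb 1(T_n\ge1/2)$ is at most $2\|\mu-T_n\|$ (Györfi et al., 2002, Theorem 1.1). It therefore also tends to zero almost surely.

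### 3.5 A finite-sample risk bound

Theorem 1 follows from a bound that assumes neither model. For a set $U$ of indices, let $s+U=s\cup\{\{X_j\}:j\in U\}$, which need not be a state. Define

$$\Delta_{k,d}(s)=\max\big\{R(s)-R(s+U):\ |U|\le d,\ |U\setminus\operatorname{var}(s)|\le k\big\}.$$

This is the largest gain from $d$ additional one-variable terms, of which at most $k$ involve new variables. Throughout, either $2\le k\le d$ or $k=d=1$. We take $v=m\lambda$ with an integer $\lambda$ and put

$$N=p^ke^{10d\lambda}.$$

**Theorem 2 (Risk after finitely many iterations)** *There is an absolute constant $A$ with the following property. Let $r\in(0,1)$, and let $\psi:[r,1]\to(0,1]$ be nondecreasing with*

$$\Delta_{k,d}(s)\ge\psi(R(s))\quad\text{for all } s\in\mathcal S\text{ with }R(s)>r.$$

*Suppose that*

- *(A1) $\lambda\ge A\log v$ and $v^2\le p$,*
- *(A2) $v\ge A\log N\cdot\big(1+\int_r^1\mathrm dx/\psi(x)\big)$,*
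- *(A3) $\beta_q-\beta_{q-1}\le1/N$ for all $q$, $\ 4\log N/\psi(r)\le\beta_M\le e^{\lambda/8}$, and $M\le N^2$,*
- *(A4) $n\ge A(2^{m+d}+v+\beta_M)/\psi(r)^2$.*

*Then, with probability at least $1-e^{-v/100}$ over the data and the search,*

$$\|\mu-T_n\|^2\le r+\psi(r)/2 .$$

Explicit rates result if a factor $p^\varepsilon$ is allowed in the number of iterations.

**Corollary 1 (Oracle inequality and rates)** *Fix $k$, $d$ and $\varepsilon\in(0,1]$, and let $n\le p\le e^{\sqrt n}$. Choose*

$$m=\lfloor\tfrac12\log_2n\rfloor,\quad \lambda=\Big\lceil\frac{\varepsilon\log p}{12d}\Big\rceil,\quad \beta_q=q/N,\quad M=\lceil Nn^{\varepsilon/(100d)}\log p\rceil .$$

*There is $c=c(k,d,\varepsilon)>0$ such that, for all large $n$, we have $M\le p^{k+\varepsilon}$ and each of the following holds with probability at least $1-e^{-v/100}$.*

*(a) For an arbitrary distribution of $(\boldsymbol X,Y)$, any $K\ge1$ and any $g$ with $|g|_k\le K$,*

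$$\|\mu-T_n\|^2\le\|\mu-g\|^2+\frac{K^2}{c\log n}.$$

*Under Model I, the first summand can be omitted.*

*(b) Under Model II with fixed $\kappa$, it holds that $\|\mu-T_n\|^2\le n^{-c}$.*

### 3.6 Lower bounds

The next theorem concerns the sharpness of the number of iterations and of the rate in Corollary 1(a). It is proven in Appendix 3.

**Theorem 3 (Lower bounds)** *Let $\boldsymbol X$ be uniform on $\{0,1\}^p$.*

*(a) Let $Y=X_1\oplus\dots\oplus X_k$, $m\le v\le p/2$ and $\beta_M\le n$. Then*

$$\mathbb P\big(\|\mu-T_n\|^2<\tfrac14\big)\le\Big(1+14kM\exp\Big(\frac{2^m\beta_M}{2n}\Big)\Big)\Big(\frac vp\Big)^k .$$

*(b) Let $p\ge4m$ and $\mu=\frac1{4m}\sum_{j\le4m}X_j$, so that $|\mu|_1\le1$. Then $R(s)\ge1/(32m)$ for every set $s$ of at most $m$ terms.*

The parity in (a) satisfies Model I, and it satisfies Model II if $k\ge2$. Consistency therefore requires $M\ge p^{k-o(1)}$ for every schedule with $v=p^{o(1)}$, $\beta_M\le n$ and $2^m\beta_M=o(n\log p)$. This range contains the tunings of Theorem 1 and Corollary 1. By (b), even an exact optimization over the same states cannot improve the worst-case order $1/\log n$ in Corollary 1(a).

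## 4 Discussion

A forward selection that examines all admissible sets $U$ could exploit the gains $\Delta_{k,d}$ directly. The point of Theorem 2 is that the search of logicDT achieves this by itself. It changes one literal at a time, accepts worse states, and has no explicit penalty that keeps space free in the model.

The results have the following limitations.

- The constant $A$ is large, so the stated tunings are not practical recommendations.
- We need `max_vars`/`max_conj` to grow. Lau et al. (2024) suggest a ratio of at most two when marginal effects dominate, and our upper bounds do not cover that range.
- The adaptive cooling schedule, the start from the best single variable, the deviance score and leaf regression models are not treated.
- Under Model II, functions of leap one receive the exponent two. The rate $n^{-c}$ is also slower than the rate $2^d\log(p)/n$ that exact optimization attains for uniform predictors (Tan et al., 2024a).
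- Theorem 3(a) concerns this search only. It is not a lower bound for all algorithms.

## 5 Conclusion

The consistency of logicDT requires neither a fixed dimension nor convergence of simulated annealing to a global optimum. For $\log p=o(n)$, a single run of $p^{k+o(1)}$ iterations learns interactions of order $k$ under arbitrary dependence and sparse functions of leap $k\ge2$ under independence. In the tuning range considered, this exponent cannot be reduced.

## Appendix 1: Analysis of the search

In this appendix, the training data are fixed. Let $\deg(s)$ be the number of neighbors of $s$. If $m\le v\le p/2$, then

$$p\le\deg(s)<7pv.\tag{2}$$

Indeed, there are at most $2p(v+m+1)$ moves. A given literal can be replaced by any of at least $2(p-v)\ge p$ literals of absent variables, and the empty state has $2p$ neighbors.

Let $P_\beta$ be the transition matrix at inverse temperature $\beta$, and let $w_\beta(s)=\deg(s)e^{-\beta H(s)}$. For neighbors $x$ and $y$,

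$$c_\beta(x,y):=w_\beta(x)P_\beta(x,y)=e^{-\beta\max\{H(x),H(y)\}} .$$

Thus, $P_\beta$ is reversible with respect to $w_\beta$. For $f:\mathcal S\to\mathbb R$, put $\|f\|_\beta^2=\sum_sw_\beta(s)f(s)^2$ and

$$\mathcal E_\beta(f)=\sum_{\{x,y\}\text{ neighbors}}c_\beta(x,y)(f(x)-f(y))^2=\|f\|_\beta^2-\sum_{x,y}w_\beta(x)P_\beta(x,y)f(x)f(y).$$

We begin by comparing the distribution of the search with the uniform distribution.

**Lemma 1** *If $m\le v\le p/2$, then, for all $q$ and $s$,*

$$\mathbb P(s_q=s\mid\mathcal D_n)\le\frac{7v}{|\mathcal S|}\,e^{\beta_q(1/4-H(s))}.$$

**Proof** Let $h_q(s)=\deg(s)e^{\beta_q(1/4-H(s))}/(p|\mathcal S|)$. By (2), the law of $s_0$ is bounded by $h_0$. Since $H\le1/4$, we have $h_{q-1}\le h_q$, and reversibility gives $h_qP_{\beta_q}=h_q$. By induction, the law of $s_q$ is bounded by $h_q$. The claim follows from (2). □

From here until the end of the proof of Theorem 2, we assume (A1)–(A4) with $A$ sufficiently large. Since $\log N\ge10d\lambda$, conditions (A2) and (A3) imply

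$$v\ge A,\qquad m\ge12d,\qquad M\le e^{2v/A}.\tag{3}$$

Put $\eta=e^{-\lambda/8}$. A variable of a term is *private* if it occurs in no other term of the state. A term is *spare* if it has at most $2\lambda$ literals, has a private variable, and is true for at most $\eta n$ training observations. A state is *crowded* if it has fewer than $m/4$ spare terms.

**Lemma 2 (Crowded states are rare)** *For every data set, at most $e^{-v/20}|\mathcal S|$ states are crowded.*

**Proof** Draw $m$ independent words. Each has a Poisson($\lambda$) length, and its letters are independent and uniform among the $2p$ literals. We say that the words *spell* $s$ if the nonempty words list the terms of $s$, each exactly once and without repeated letters. These events are disjoint for different states.

A word lists a given set of $l\ge0$ literals with probability $e^{-\lambda}(\lambda/2p)^l$. Hence, every state is spelled with probability at least $e^{-v}(\lambda/2p)^v$. We also count the states that consist of $m$ terms of length $\lambda$ on $v$ distinct variables. Using $v^2\le p$ and $\lambda!\le e\lambda(\lambda/e)^\lambda$, this gives

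$$|\mathcal S|\ge\frac{2^vp(p-1)\cdots(p-v+1)}{m!\,(\lambda!)^m}\ge\frac{e^v(2p/\lambda)^v}{2(ev)^m}.$$

The fraction of crowded states is therefore at most $2(ev)^m$ times the probability of spelling a crowded state.

Call a word *good* if its length lies in $[\lambda/2,2\lambda]$ and at most $\eta n$ observations satisfy all its letters. By the Chernoff bounds, the length condition fails with probability at most $e^{-\lambda/8}+e^{-\lambda/3}$. A word of length $l$ is satisfied by any fixed observation with probability $2^{-l}$. For $l\ge\lambda/2$, Markov's inequality bounds the failure probability of the second condition by $2^{-\lambda/2}/\eta\le e^{-\lambda/8}$. Consequently, the probability that at least $m/2$ words are not good is at most

$$2^m(3e^{-\lambda/8})^{m/2}\le4^me^{-v/16}.$$

Suppose that more than $m/2$ words are good and a crowded state is spelled. Then more than $m/4$ good words have no private variable. They contain at least $v/8$ letters, so at least $j=\lceil v/16\rceil$ letters repeat the variable of an earlier letter. Given lengths that sum to at most $v$, this has probability at most

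$$\binom vj(v/p)^j\le(16e/v)^j\le e^{-v/16}.$$

Since $m\log v\le v/A$, the fraction of crowded states is at most $2(ev)^m(4^m+1)e^{-v/16}\le e^{-v/20}$. □

The next lemma uses spare terms to realize an improvement. Only the new variables contribute to the exponent of $p$. Put $N_0=p^ke^{9d\lambda}$.

**Lemma 3 (Escape from improvable states)** *Let $0\le\beta\le1/\eta$, and let $B$ be a set of states that are not crowded. Suppose that every $s\in B$ has a set $U=U(s)$ with $|U|\le d$, $|U\setminus\operatorname{var}(s)|\le k$ and*

$$\beta\,[H(s)-H(s+U)]\ge\log N .$$

*Then, for all $f:\mathcal S\to\mathbb R$,*

$$\sum_{s\in B}w_\beta(s)f(s)^2\le N_0\big(\mathcal E_\beta(f)+\|f\|_\beta^2/N\big).$$

**Proof** We construct a random path from each $s\in B$ to a better state $s^+$ and bound the overlap of these paths.

*Step 1: The paths.* For each variable in $U\cap\operatorname{var}(s)$, mark one term containing it. Since $m/4\ge3d$, we can choose $2d$ unmarked spare terms, which we call *reserved*. Their private variables lie outside $U$. Let $s^\circ$ be the set of unreserved terms of $s$.

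Put $U_0=U\cap\operatorname{var}(s)$ if $k\ge2$, and $U_0=\emptyset$ if $k=d=1$. In both cases, $U_1=U\setminus U_0$ has at most $k$ elements. The path consists of $d$ *extraction stages*, one for each variable in $U_0$, followed by $k$ *import stages*, one for each variable in $U_1$. Surplus stages are empty.

In an extraction stage for $X_j$, choose an unreserved term $G$ that contains a literal $b$ of $X_j$. In an import stage for $X_j$, put $b=X_j$. If $\{b\}$ is already a term, the stage is empty. Otherwise, take two reserved terms $C$ and $C'$ that have not yet been used. Let $a\in C$ be the literal of a private variable outside $U$, and proceed as follows.

1. Delete the literals of $C\setminus\{a\}$ one at a time. After each deletion, add a random literal to $C'$. It is drawn uniformly from the literals whose variable is not in $U$, was absent at the beginning of the stage, and has not yet been drawn in this stage. There are at least $2(p-v-d-2\lambda)\ge p$ choices.
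2. Replace the term $\{a\}$ by $\{b\}$, which from now on counts as unreserved.
3. In an extraction stage only, modify $G$. If $G\setminus\{b\}$ is not a term, delete $b$ from $G$ and then add $a$ to $C'$. If it is a term, replace $b$ by $a$ in $G$.

Three properties hold along the path, by induction over the moves.

First, every reserved term has a private variable outside $U$. This is because the variable of an inserted literal either lies in $U$ or is absent just before the insertion. In particular, reserved terms never coincide with other terms. The remaining modified terms are distinct from all others by the case distinctions above. Every addition follows a deletion, so all moves lead to states.

Second, every variable in $U_0$ occurs in an unreserved term, so $G$ can always be chosen.

Third, the values of the unreserved terms after a move determine those before the move. Only part 3 needs checking. There, $G$ is the conjunction of $\{b\}$ and $G\setminus\{b\}$. If $G\setminus\{b\}$ was already a term, it had no private variable and is therefore unreserved.

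At most $d$ stages are nonempty, so the path has at most $5d\lambda\le v$ moves.

*Step 2: Scores along the paths.* By the third property, $H(x)\le H(s^\circ)$ for every state $x$ on the path, and $H(s^+)\le H(s^\circ+U)$. In a function from $\mathcal F_s$ or $\mathcal F_{s+U}$, setting the reserved terms to zero changes at most $2d\eta n$ fitted values. Since $\beta\eta\le1$, it follows that

$$\beta H(x)\le\beta H(s)+2d,\qquad \beta H(s^+)\le\beta H(s)-\log N+2d .$$

With (2), we obtain for every edge $\{x,y\}$ of the path

$$w_\beta(s)\le7pv\,e^{2d}c_\beta(x,y),\qquad w_\beta(s)\le7v\,e^{2d}w_\beta(s^+)/N.\tag{4}$$

*Step 3: Overlap of the paths.* The *checkpoints* of a stage are its first state and the states reached after each addition in part 1. They are pairwise distinct.

Define a matrix $Q$ on $\mathcal S$ as follows. Put $Q(x,x)=1$. For $1\le j\le2\lambda$, put $Q(x,y)=j!\,p^{-j}$ if $y$ results from $x$ by deleting $j$ literals from one term, which stays nonempty, and adding $j$ literals of absent variables to another term of length at most $2\lambda$. All other entries are zero.

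Given the path up to the first state $x$ of a stage, a state $y$ is a checkpoint of that stage with probability at most $Q(x,y)$. Indeed, $x$ and $y$ determine $j$ and the set of the first $j$ literals drawn.

Given $y$, a state $x\ne y$ with $Q(x,y)>0$ is specified by two terms of $y$, a nonempty subset of $j$ added literals in a term of length at most $4\lambda$, and one of at most $(2p)^j/j!$ sets of deleted literals. Hence,

$$\sum_xQ(x,y)\le m^2\,2^{4\lambda}\,2^{2\lambda}=:\Gamma .$$

Let $L_0=1$, and let

$$L_i=\max_y\sum_{s\in B}\mathbb P(\text{stage } i\text{ of the path from } s\text{ ends in } y).$$

For each $y$, the expected number of paths that have $y$ as a checkpoint of stage $i$ is then at most $\Gamma L_{i-1}$.

Given the final state of an extraction stage, parts 2 and 3 can be undone once the term $\{b\}$, the modified term $G$ and the position of $a$ are specified. Allowing for both cases of part 3 and for an empty stage, this leaves at most $m^2v+mv+1\le v^3$ candidates for the last checkpoint. For an import stage, (2) leaves at most $7pv$ candidates. Therefore,

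$$L_i\le v^3\Gamma L_{i-1}\quad(i\le d),\qquad L_i\le7pv\Gamma L_{i-1}\quad(d<i\le d+k).$$

Put $\Lambda=(7v^3\Gamma)^{2d}$. For a given state and a given stage, the expected number of paths is thus at most

- $\Lambda$, if the state is to be a checkpoint or the final state of an extraction stage,
- $p^{k-1}\Lambda$, if it is to be a checkpoint of an import stage,
- $p^k\Lambda$, if it is to be the endpoint $s^+$.

A stage has five kinds of moves. The deletions in part 1 and the move in part 2 start at a checkpoint. The additions in part 1 end at a checkpoint. The first move in part 3 starts at a neighbor of a checkpoint of an extraction stage, and the second move, if present, ends such a stage. Part 3 occurs only if $k\ge2$, in which case $7pv\Lambda\le7vp^{k-1}\Lambda$.

Each kind of move in each stage therefore uses a given directed edge at most $7vp^{k-1}\Lambda$ times in expectation, summed over all paths. There are at most $2d$ stages, five kinds and two directions. Thus, every edge is used at most $140dvp^{k-1}\Lambda$ times in expectation.

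*Step 4: Conclusion.* By the Cauchy–Schwarz inequality,

$$f(s)^2\le2f(s^+)^2+2v\sum_{\text{moves }(x,y)}(f(x)-f(y))^2 .$$

We multiply by $w_\beta(s)$, apply (4), take expectations and sum over $B$. Step 3 yields

$$\sum_{s\in B}w_\beta(s)f(s)^2\le1960\,dv^3e^{2d}p^k\Lambda\,\big(\mathcal E_\beta(f)+\|f\|_\beta^2/N\big).$$

The prefactor is at most $p^kv^{16d}2^{12d\lambda}$. This is at most $N_0$, because $\log v\le\lambda/A$ and $12\log2<8.4$. □

## Appendix 2: Consistency proof

We first show that the search visits only states with accurate scores, and then that it reaches a state with a small approximation error. Put $\sigma^2=\mathbb E(Y-\mu(\boldsymbol X))^2$, $\zeta=\psi(r)/4$ and

$$Z(s)=\sup_{f\in\mathcal F_s}\Big|\frac1n\sum_{i=1}^n(y_i-f(\boldsymbol x_i))^2-\mathbb E(Y-f(\boldsymbol X))^2\Big| .$$

Then

$$|H(s)-\sigma^2-R(s)|\le Z(s).\tag{5}$$

For every state $s$, fix a set $U(s)$ that attains $\Delta_{k,d}(s)$. This choice does not depend on the data. Call $s$ *accurate* if $Z(s)\le\zeta$ and $Z(s+U(s))\le\zeta$.

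**Lemma 4** *With probability at least $1-e^{-v}$, all of $s_0,\dots,s_M$ are accurate.*

**Proof** Let $s$ be a fixed set of at most $m+d$ terms. It partitions $\{0,1\}^p$ into at most $2^{m+d}$ cells $I$. If $f\in\mathcal F_s$ takes the value $f_I$ on $I$, then

$$(Y-f)^2=Y^2+\sum_I(f_I^2-2f_IY)\mathbb 1_I .$$

We bound the expected deviations of the empirical means of $Y^2$, $\mathbb 1_I$ and $Y\mathbb 1_I$ by their standard deviations. With (A4), this gives

$$\mathbb EZ(s)\le n^{-1/2}\Big(1+3\sum_I\mathbb P(\boldsymbol X\in I)^{1/2}\Big)\le4\sqrt{2^{m+d}/n}\le\zeta/2 .$$

Changing one observation changes $Z(s)$ by at most $1/n$. The bounded differences inequality (McDiarmid, 1989) thus gives $\mathbb P(Z(s)>\mathbb EZ(s)+x)\le e^{-2nx^2}$. Hence, a fixed state is inaccurate with probability at most $2e^{-n\zeta^2/2}\le2e^{-2v-2\beta_M}$.

By Lemma 1 and (3), the probability of visiting an inaccurate state is at most

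$$(M+1)\cdot7v\,e^{\beta_M/4}\cdot2e^{-2v-2\beta_M}\le e^{-v}.\qquad\square$$

Let $D^+$ be the set of accurate states with $R(s)>r$, and let $D$ consist of those states in $D^+$ that are not crowded. Lemma 3 drives the search out of $D$. It remains to exclude that the search leaves $D$ merely by becoming crowded.

**Lemma 5** *For every data set, $\mathbb P(s_0,\dots,s_M\in D^+\mid\mathcal D_n)\le e^{-v/50}$.*

**Proof** *Step 1: Improvable states at a given temperature.* Put $V(s)=H(s)-\sigma^2-r+\zeta$. By (5), every $s\in D^+$ satisfies

$$0\le V(s)\le R(s)-r+2\zeta\le1,\qquad H(s)-H(s+U(s))\ge\psi(R(s))-2\zeta\ge\psi(R(s))/2 .$$

For $\beta\le\beta_M$, Lemma 3 therefore applies to

$$B(\beta)=\{s\in D:\ \beta\psi(R(s))\ge2\log N\}.$$

This set equals $D$ for $\beta\ge\beta^*:=2\log N/\psi(r)$.

Let $a(\beta)$ be the maximum of $V$ on $D\setminus B(\beta)$, or zero if this set is empty. The function $a$ is nonincreasing, takes values in $[0,1]$ and vanishes for $\beta\ge\beta^*$. Since $\psi$ is nondecreasing,

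$$a(\beta)\le2\zeta+\int_r^1\mathbb 1\big(\beta\psi(x)<2\log N\big)\,\mathrm dx .$$

By Fubini's theorem and (A2),

$$\int_0^\infty a(\beta)\,\mathrm d\beta\le2\zeta\beta^*+2\log N\int_r^1\frac{\mathrm dx}{\psi(x)}\le\frac{2v}A.\tag{6}$$

*Step 2: A recursion.* For $s\in D$, let

$$\nu_q(s)=\mathbb P(s_0,\dots,s_q\in D,\ s_q=s\mid\mathcal D_n).$$

Put $\omega_q(s)=\deg(s)e^{-\beta_qV(s)}$, which is a constant multiple of $w_{\beta_q}(s)$. The matrix on $\mathcal S$ with entries

$$\omega_q(x)^{1/2}P_{\beta_q}(x,y)\,\omega_q(y)^{-1/2}\tag{7}$$

is symmetric, has nonnegative entries and has operator norm one. Let $J_q$ be its restriction to $D\times D$.

Put $\delta_q=\beta_q-\beta_{q-1}$ for $q\le M$ and $\delta_{M+1}=0$. Let $E_q$ be the diagonal matrix on $D$ with entries $e^{\delta_qV(s)/4}$. The vectors $z_q=E_{q+1}(\nu_q/\sqrt{\omega_q})$ satisfy

$$\nu_{q-1}/\sqrt{\omega_q}=E_qz_{q-1},\qquad z_q=E_{q+1}J_qE_q\,z_{q-1},\qquad |z_0|\le2(p|\mathcal S|)^{-1/2}.$$

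Here, $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

*Step 3: Norms of the factors.* We use two facts on matrices with nonnegative entries. Their norm is monotone in the entries, and in the symmetric case it equals the largest eigenvalue.

Fix $q$, and write $\beta=\beta_q$, $B=B(\beta_q)$ and $\theta_q=\delta_q+\delta_{q+1}\le2/N$. Let $f$ be supported on $D$ with $\|f\|_\beta=1$, and put $\xi=\|f\mathbb 1_B\|_\beta^2$. Lemma 3 gives

$$\mathcal E_\beta(f)\ge\xi/N_0-1/N.\tag{8}$$

Let $F$ be the diagonal matrix on $D$ with entries $e^{\theta_q\mathbb 1_B/4}$. Since $0\le V\le a(\beta_q)+\mathbb 1_B$ on $D$,

$$|E_{q+1}J_qE_q|\le e^{\theta_qa(\beta_q)/2}\,|FJ_qF| .$$

Since $\mathcal E_\beta(f)\ge0$ and $\theta_qN_0/2\le1$, inequality (8) implies $\mathcal E_\beta(f)\ge\theta_q\xi/2-\theta_qN_0/(2N)$. The Rayleigh quotient therefore yields

$$|FJ_qF|=\max_f\frac{1-\mathcal E_\beta(f)}{\|e^{-\theta_q\mathbb 1_B/4}f\|_\beta^2}\le\max_{0\le\xi\le1}\frac{1-\theta_q\xi/2+\theta_qN_0/(2N)}{1-\theta_q\xi/2}\le1+\frac{\theta_qN_0}N .$$

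Thus, for all $q$,

$$|E_{q+1}J_qE_q|\le\exp\big(\theta_qa(\beta_q)/2+\theta_qe^{-d\lambda}\big).\tag{9}$$

If $\beta_q\ge\beta^*$, then $\xi=1$ in (8), and we obtain the stronger bound

$$|E_{q+1}J_qE_q|\le e^{1/(2N)}(1-1/N_0+1/N)\le e^{-1/(2N_0)}.\tag{10}$$

*Step 4: Multiplying the factors.* The function $a$ is nonincreasing and bounded by one, and $\delta_q\le1/N$. Hence,

$$\sum_q\delta_qa(\beta_q)\le\int_0^\infty a,\qquad \sum_q\delta_{q+1}a(\beta_q)\le\frac1N+\int_0^\infty a .$$

Moreover, $\sum_q\theta_q\le2\beta_M\le2e^{\lambda/8}$. By (6) and (9),

$$|z_q|\le e^{2v/A+1}|z_0|\quad\text{for all } q .$$

Since $\beta_M\ge2\beta^*$ and $\beta^*\ge1$, at least $N$ iterations have $\beta_q\ge\beta^*$. We use (10) for these iterations. As $N/(2N_0)=e^{d\lambda}/2\ge v$, this gives

$$|z_M|\le e^{2v/A+1-v}|z_0| .$$

*Step 5: Probabilities.* If the search stays in $D^+$, one of three events occurs.

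The first event is $s_0\in D^+\setminus D$. By Lemma 2, its probability is at most $e^{-v/20}$.

The second event is that the search starts in $D$ and first leaves it in some iteration $q$ by entering $D^+\setminus D$. On $D^+$, we have $\omega_q\le7pv$. By the Cauchy–Schwarz inequality, the norm of (7) and Lemma 2, the probability for a given $q$ is at most

$$|E_qz_{q-1}|\,\big(7pv\,|D^+\setminus D|\big)^{1/2}\le4\sqrt{7v}\,e^{2v/A+1-v/40}.$$

The third event is that the search stays in $D$. Its probability is

$$\sum_{s\in D}\nu_M(s)\le|z_M|\,(7pv|\mathcal S|)^{1/2}\le2\sqrt{7v}\,e^{2v/A+1-v}.$$

By (3), the sum of these bounds, including all $M$ values of $q$, is at most $e^{-v/50}$. □

The finite-sample bound follows from the last two lemmas.

**Proof of Theorem 2** By Lemmas 4 and 5, with probability at least $1-e^{-v}-e^{-v/50}\ge1-e^{-v/100}$, all visited states are accurate and one of them, say $s$, lies outside $D^+$. Then $R(s)\le r$. If $\hat s$ is the returned state, (5) gives

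$$\|\mu-T_n\|^2\le H(\hat s)+\zeta-\sigma^2\le H(s)+\zeta-\sigma^2\le r+2\zeta.\qquad\square$$

To apply Theorem 2, we need a function $\psi$ for each model.

**Lemma 6 (Gains)** *Let $s$ be any state.*

*(a) If $|g|_k\le K$, then $R(s)\le\|\mu-g\|^2+K\sqrt{\Delta_{k,d}(s)}$. Under Model I, $R(s)\le K\sqrt{\Delta_{k,d}(s)}$.*

*(b) Under Model II, $\Delta_{k,d}(s)\ge\min\{R(s),\kappa\}$.*

**Proof** (a) Let $\mu_s$ be the conditional expectation of $\mu$ given the terms of $s$, and write $\Delta=\Delta_{k,d}(s)$. For a term $C$ with variable set $U$, where $|U|\le k$,

$$|\langle\mu-\mu_s,C\rangle|=|\langle\mu_{s+U}-\mu_s,\,C-\tfrac12\rangle|\le\tfrac12\sqrt{R(s)-R(s+U)}\le\tfrac12\sqrt\Delta .$$

Hence, $\langle\mu-\mu_s,g\rangle\le K\sqrt\Delta/2$. The first claim follows from

$$R(s)=\langle\mu-\mu_s,g\rangle+\langle\mu-\mu_s,\mu-g\rangle\le\tfrac12K\sqrt\Delta+\tfrac12R(s)+\tfrac12\|\mu-g\|^2 .$$

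For the second claim, let $\boldsymbol X'$ be a conditionally independent copy of $\boldsymbol X$ given the terms of $s$. Since $\phi$ is nondecreasing and 1-Lipschitz,

$$(\mu(\boldsymbol X)-\mu(\boldsymbol X'))^2\le(\mu(\boldsymbol X)-\mu(\boldsymbol X'))(g(\boldsymbol X)-g(\boldsymbol X')).$$

Taking expectations gives $R(s)\le\langle\mu-\mu_s,g\rangle$.

(b) Let $W=S\cap\operatorname{var}(s)$. By independence, $\mathbb E[\mu\mid\boldsymbol X_{\operatorname{var}(s)}]=\mathbb E[\mu\mid\boldsymbol X_W]$, so $R(s)\ge\rho(W)$. Moreover, $R(s+U)\le\rho(U)$ for every $U\subseteq S$. If $\rho(W)>0$, the choice $U=W'$ gains at least $\kappa$. If $\rho(W)=0$, the choice $U=W$ gains $R(s)$. □

**Proof of Theorem 1** Under Model I, assume $K\ge1$ without loss of generality, and take $d=k$ and $\psi(x)=x^2/K^2$. Under Model II, take $\psi(x)=\min\{x,\kappa\}$. By Lemma 6, these functions meet the requirement of Theorem 2 for every fixed $r\in(0,1)$.

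Since $m\to\infty$ and $\log\log n=o(\log p)$, we have $\lambda=o(\log p)$ and

$$\log v\le\log\log n+\log\lambda=o(\lambda).$$

This gives (A1), $\log N=(k+o(1))\log p$ and $M=p^{k+o(1)}$. It also gives $\bar N\ge N$, $M\le N^2$ and $\beta_M=v\le e^{\lambda/8}$ for large $n$. Next, $v/\log p\ge\sqrt m\to\infty$, which gives (A2) and the remaining part of (A3). Finally, $2^m=o(n)$ and $v\le\log p\cdot\log(n/\log p)=o(n)$, which gives (A4).

Thus, $\mathbb P(\|\mu-T_n\|^2>2r)\le e^{-v/100}$ for all large $n$. If $\log p\le\sqrt n$, then $v\ge\lambda(\frac12\log n-1)$, and otherwise $v\ge\sqrt n$. Hence, $v/\log n\to\infty$, and the probabilities are summable. The Borel–Cantelli lemma, applied for every rational $r\in(0,1)$, completes the proof. □

**Proof of Corollary 1** For large $n$, condition (A1) holds, $M\le p^{k+\varepsilon}\le N^2$, and

$$\log N\le(k+1)\log p,\qquad v\ge\frac{\varepsilon}{24d}\log n\log p,$$

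$$n^{\varepsilon/(100d)}\log p\le\beta_M\le e^{\lambda/8},\qquad 2^{m+d}+v+\beta_M=O(n^{0.51}).$$

Put $c_0=\varepsilon/(24Ad(k+1))$. For large $n$, Theorem 2 therefore applies whenever

$$\psi(r)\ge n^{-\varepsilon/(200d)}\quad\text{and}\quad1+\int_r^1\frac{\mathrm dx}{\psi(x)}\le c_0\log n.\tag{11}$$

Let $c=\min\{c_0/4,\ \varepsilon/(400d)\}$.

(a) Put $b=\|\mu-g\|^2$, or $b=0$ under Model I. Let $u=2K^2/(c_0\log n)$ and $r=b+u$. The claim is trivial if $r\ge1$. Otherwise, Lemma 6(a) allows $\psi(x)=(x-b)^2/K^2$. Then $\psi(r)\ge4/(c_0\log n)^2$ and

$$1+\int_r^1\frac{\mathrm dx}{\psi(x)}\le\frac{2K^2}u=c_0\log n .$$

Hence, (11) holds, and the risk is at most $b+3u/2\le b+K^2/(c\log n)$.

(b) Take $\psi(x)=\min\{x,\kappa\}$ and $r=n^{-2c}$. The integral is at most $1/\kappa+2c\log n$, so (11) holds for large $n$. The risk is at most $3r/2\le n^{-c}$. □

## Appendix 3: Proof of the lower bounds

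**Proof of Theorem 3** (a) If a state lacks one of $X_1,\dots,X_k$, then $Y$ is a fair coin independent of its terms. Every tree on that state then has risk at least $1/4$. It thus suffices to bound the probability of visiting a state that contains all $k$ variables.

By symmetry, the fraction of states that contain $j$ given variables is at most $(v/p)^j$. In particular, $s_0$ contains all $k$ variables with probability at most $(v/p)^k$.

Let $s$ contain exactly $k-1$ of these variables. For each cell $I$ of its partition with $n_I>0$ observations, put $\chi_I=n_I^{-1/2}\sum_{\boldsymbol x_i\in I}(2y_i-1)$. Then

$$\tfrac14-H(s)=\frac1{4n}\sum_I\chi_I^2 .$$

Given the term values of the observations, the $\chi_I$ are independent normalized sums of random signs. They therefore satisfy $\mathbb Ee^{\theta\chi_I^2}\le(1-2\theta)^{-1/2}\le e^{2\theta}$ for $0\le\theta\le1/4$. There are at most $2^m$ cells, so Lemma 1 with $\theta=\beta_q/(4n)$ gives

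$$\mathbb P(s_q=s)\le\frac{7v}{|\mathcal S|}\exp\Big(\frac{2^m\beta_M}{2n}\Big).$$

A proposal introduces at most one absent variable, and all absent variables are equally likely, independently of the data. The missing variable is hence proposed with probability at most $1/(p-v)\le2/p$. Summing over at most $k(v/p)^{k-1}|\mathcal S|$ states and $M$ iterations proves the claim.

(b) Process the terms of $s$ in turn. For each term, reveal its unrevealed variables one at a time, until a literal is false or none is left. Each newly revealed literal is false with probability $1/2$, so at most $2m$ variables are revealed in expectation.

The revealed values determine all terms. Given these values, the other variables are still independent fair coins. In expectation, at least $2m$ of $X_1,\dots,X_{4m}$ remain unrevealed, and each contributes $1/(64m^2)$ to the conditional variance of $\mu$. Hence, $R(s)\ge1/(32m)$. □

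## References

Abbe, E., Boix-Adserà, E., & Misiakiewicz, T. (2023). SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. In *Conference on Learning Theory*.

Barron, A. R., Cohen, A., Dahmen, W., & DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *The Annals of Statistics, 36*(1), 64–94.

Chi, C.-M., Vossler, P., Fan, Y., & Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *The Annals of Statistics, 50*(6), 3415–3438.

Diaconis, P., & Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability, 1*(1), 36–61.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research, 13*(2), 311–329.

Holley, R., & Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics, 115*, 553–569.

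Joshi, N., Misiakiewicz, T., & Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kalai, A. T., & Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Conference on Learning Theory*.

Kim, J., & Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Klusowski, J. M., & Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association, 119*, 525–537.

Lau, M., Schikowski, T., & Schwender, H. (2024). logicDT: A procedure for identifying response-associated interactions between binary predictors. *Machine Learning, 113*, 933–992.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., & Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning, 37*, 355–363.

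McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188). Cambridge University Press.

Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing, 1*(4), 351–370.

Syrgkanis, V., & Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210.

Tan, Y. S., Klusowski, J. M., & Balasubramanian, K. (2024a). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Tan, Y. S., Ronen, O., Saarinen, T., & Yu, B. (2024b). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

Xu, Z., Ghosh, S., & Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, Y., Wainwright, M. J., & Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *The Annals of Statistics, 44*(6), 2497–2532.

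Zhang, Y., Liang, P., & Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. In *Conference on Learning Theory*.
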